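# Beyond quadratic minimization: from instance optimality to the loss of acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goujaud, Taylor and Dieuleveut obtained a Heavy-ball method with Polyak step-sizes by minimizing, on a quadratic, the distance to the optimum over the span of all observed gradients. Minimizing the function value, the gradient norm, or a combination of the three gives the same accelerated rate. These greedy procedures still make sense on smooth strongly convex functions, and we ask which of them remain accelerated.

We determine the worst-case number of iterations per digit of every such procedure, up to absolute constants. For condition number $\kappa$, minimizing either the distance or the gradient norm costs order $\kappa$. For the distance we find the exact rate, which is about $1-2.704/\kappa$ for large $\kappa$. Acceleration is also fragile: for $0\le s\le 1$, minimizing $f+\frac{s}{2L}\|\nabla f\|^2$ costs order $\sqrt\kappa+s^2\kappa$.

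## 1 Introduction

Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions on a real Hilbert space, with $0<\mu<L$ and $\kappa=L/\mu$. We wish to minimize $f\in\mathcal F_{\mu,L}$, whose minimizer is $x_\star$ and whose minimum is $f_\star$. A nonzero polynomial $Q(X)=a+bX+cX^2$ with $a,b,c\ge0$ defines the performance metric

$$M(x)=a\|x-x_\star\|^2+2b\,(f(x)-f_\star)+c\|\nabla f(x)\|^2$$

and the procedure

$$x_{t+1}\in\operatorname{argmin}\big\{M(x):\ x\in x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_t)\}\big\}.\tag{1}$$

When $f$ is quadratic with Hessian $H$, we have $M(x)=\langle x-x_\star,Q(H)(x-x_\star)\rangle$, and (1) is the *$Q$-minimization* of Goujaud, Taylor and Dieuleveut [1]. It is then instance-optimal for $M$. By comparison with Chebyshev polynomials, it needs $O(\sqrt\kappa)$ iterations per digit for every $Q$. For $Q=1$ and $f$ quadratic, [1] shows that (1) coincides with

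$$x_{t+1}=x_t-(1+m_t)h_tg_t+m_t(x_t-x_{t-1}),\tag{2}$$

where $g_t=\nabla f(x_t)$, $f_t=f(x_t)-f_\star$, $m_0=0$ and

$$h_t=\frac{2f_t}{\|g_t\|^2},\qquad m_t=\frac{-f_t\langle g_t,g_{t-1}\rangle}{f_{t-1}\|g_t\|^2+f_t\langle g_t,g_{t-1}\rangle}.$$

Its authors report that (2) appears to perform poorly on other functions. One could blame the formulas, which then no longer solve (1). This leaves a more basic question: *if (1) is solved exactly, for which metrics does it accelerate on $\mathcal F_{\mu,L}$?*

Our first result settles the case of the distance.

**Theorem 1.1.** *Let $q=1/\kappa$. For $\theta,\beta\in[0,1]$, put*

$$\eta=\tfrac12(1-q)(1+\beta^2)+\beta\theta,\qquad K=(1-\eta)^2+\beta^2,\qquad B=1+\beta^2-2\beta\theta .$$

*Let $\theta_\star$ be the smallest $\theta\in[0,1]$ for which some $\beta\in[0,1]$ satisfies*

$$2\beta\le\theta(1+\beta^2)\qquad\text{and}\qquad \Delta:=(1-\theta^2)K-qB\le0 .\tag{3}$$

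1. *For $Q=1$ and every $t\ge1$, the iterates of (1) satisfy*
$$\theta_\star^{\,t}\ \le\ \sup_{f\in\mathcal F_{\mu,L},\ x_0\ne x_\star}\frac{\|x_t-x_\star\|}{\|x_0-x_\star\|}\ \le\ 4\,\theta_\star^{\,t-1}.$$
2. *As $\kappa\to\infty$,*
$$\kappa(1-\theta_\star)\longrightarrow\max_{0\le\beta\le1}\frac{2(1-\beta)^2}{(1-\beta)^4+8\beta^3}=2.704\ldots$$
3. *There are $f\in\mathcal F_{\mu,L}$ and $x_0\neq x_\star$ for which (2) solves (1), with $Q=1$, at every iteration, and yet*
$$\|x_t-x_\star\|=\Big(\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}\Big)^t\|x_0-x_\star\|.$$

Gradient descent has rate $\frac{\kappa-1}{\kappa+1}\approx1-2/\kappa$. Thus a method that knows $x_\star$, keeps every gradient, and always moves as close to $x_\star$ as their span allows is only about $1.35$ times faster in the worst case.

Section 2 treats every $Q$. We prove that the worst-case number of iterations per digit has order

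$$N_Q=\kappa\sqrt{\frac{Q(\mu)}{Q(L)}}+\kappa\Big(\frac{cL^2}{Q(L)}\Big)^2 .\tag{4}$$

| Minimized metric | Iterations per digit |
|---|---|
| $f-f_\star$ | $\sqrt\kappa$ (known) |
| $\Vert x-x_\star\Vert^2$ | $\kappa$ |
| $\Vert\nabla f\Vert^2$ | $\kappa$ |
| $f-f_\star+\frac s2\Vert x-x_\star\Vert^2$, for $0\le s\le L$ | $\sqrt{\kappa(1+s/\mu)}$ |
| $f-f_\star+\frac s{2L}\Vert\nabla f\Vert^2$, for $0\le s\le1$ | $\sqrt\kappa+s^2\kappa$ |

The last metric lies between $f-f_\star$ and $(1+s)(f-f_\star)$. Nevertheless, any fixed $s>0$ destroys acceleration.

**Notations.** We take $x_\star=0$ and $f_\star=0$, and write $V_t=\operatorname{span}\{g_0,\dots,g_{t-1}\}$. We set

$$q=\frac\mu L,\qquad r=\frac{Q(\mu)}{Q(L)},\qquad \alpha=\frac{cL^2}{Q(L)},$$

so that $N_Q=\kappa(\sqrt r+\alpha^2)$. Rescaling $f$, and $Q$ accordingly, we assume $L=1$ unless stated otherwise.

### 1.1 Preliminary material

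**Worst-case rates.** For every $f\in\mathcal F_{\mu,L}$,

$$Q(\mu)\|x\|^2\le M(x)\le Q(L)\|x\|^2 .\tag{5}$$

Hence the minimum in (1) is attained. A *run* is any sequence satisfying (1). We define

$$\rho_Q=\limsup_{t\to\infty}\Big(\sup\frac{\|x_t\|}{\|x_0\|}\Big)^{1/t},$$

where the supremum is over all spaces, all $f\in\mathcal F_{\mu,L}$ and all runs with $x_0\neq0$. The number of iterations per digit has order $1/(1-\rho_Q)$. Since the coefficients of $Q$ are nonnegative,

$$r\ge q^2\qquad\text{and}\qquad r\ge q(1-\alpha).\tag{6}$$

**Gradient steps.** The map $T(x)=x-\nabla f(x)$ is $(1-q)$-Lipschitz, fixes $0$, and satisfies $\nabla f(Tx)=Tx-T^2x$. It therefore contracts both $\|x\|$ and $\|\nabla f(x)\|$ by $1-q$. Also, $f(Tx)\le f(x)-\frac12\|\nabla f(x)\|^2\le(1-q)f(x)$. Thus $M(Tx)\le(1-q)M(x)$. Since $Tx_t$ is feasible in (1),

$$M(x_{t+1})\le(1-q)M(x_t),\qquad M(x_{t+1})\le M(x_t)-b\|g_t\|^2.\tag{7}$$

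Moreover $g_t\notin V_t$ unless $x_t=0$, as otherwise $Tx_t$ would improve on $x_t$ within $x_0+V_t$.

**Functions built from projections.** Most of our examples have the following form.

**Lemma 1.2.** *Let $D$ be a closed convex set containing $0$, and let*
$$f_D(x)=\tfrac12\|x\|^2-\tfrac{1-q}2\operatorname{dist}(x,D)^2 .$$
*Write $x=n+p$, where $n$ is the projection of $x$ onto $D$. Then $f_D\in\mathcal F_{q,1}$, its minimizer is $0$, and $\nabla f_D(x)=n+qp$. If $D$ is a cone, then $M$ is strongly convex and $\nabla M(x)=2Q(1)(n+rp)$.*

*Proof.* The function $\frac12\|x\|^2-\frac12\operatorname{dist}(x,D)^2=\max_{y\in D}\{\langle x,y\rangle-\frac12\|y\|^2\}$ is convex and $1$-smooth, with gradient $n$. This proves the first claims. For a cone we have $n\perp p$, so

$$M(x)=Q(1)\|n\|^2+Q(q)\|p\|^2=Q(1)\big(\|x\|^2-(1-r)\operatorname{dist}(x,D)^2\big).$$

Apply the first part with $r$ in place of $q$. ∎

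Recall that $n\in D$ is the projection of $n+p$ exactly when $\langle p,y-n\rangle\le0$ for all $y\in D$.

**Certifying a run.** Let $(u_t)$ be orthonormal. Let $W_0$ be a finite-dimensional subspace orthogonal to $u_0,u_1,\dots$, and put $W_t=W_0+\operatorname{span}\{u_0,\dots,u_{t-1}\}$. We call $(x_t)_{t\ge0}$ a *chain* if, for every $t$,

- $x_t$ is the unique minimizer of $M$ on $x_0+W_t$;
- $\nabla f(x_t)\in W_{t+1}\setminus W_t$.

We take $W_0=\{0\}$ unless stated otherwise. In that case $V_t=W_t$ by induction, and a chain is the unique run from $x_0$.

For $\theta\in(0,1)$ we write

$$z_t=\sum_{k\ge t}\theta^ku_k,\qquad A=\frac{\theta^2}{1-\theta^2}.$$

Then $\|z_{t+1}\|^2=A\theta^{2t}$ and $1/(1-\theta)\ge A$. Prescribing $A>0$ determines $\theta$.

**Contributions.** We give matching upper and lower bounds for all the procedures (1) in Theorem 2.1, and the exact rate for $Q=1$ in Theorem 1.1. The lower bounds hold with unlimited memory and exact global minimization. Every subproblem in our examples has a unique solution, so ties play no role.

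### 1.2 Related works

On quadratics, minimizing the error over the span of the gradients goes back to Fridman [2]. The family of $Q$-minimizations and the implementation (2) are taken from [1].

Beyond quadratics, earlier work concerns mainly $Q=X$. Subspace searches on $f$ underlie the optimal methods of Nemirovski and Yudin [3], and (1) with $Q=X$ is the greedy method of Drori and Taylor [4]. The closest positive result is due to Karimi and Vavasis [5]. Their idealized algorithm tracks the projection of $x_\star$ on the search space, but evaluates the gradient at the minimizer of $f$, and it is accelerated. Our upper bound in Section 2 extends their argument. Nonlinear GMRES and Anderson acceleration minimize linearized residuals; see [6] for a local analysis. We know of no earlier sharp global analysis of (1) for the distance, the gradient norm, or mixed metrics.

Non-acceleration is known for Heavy-ball with constant parameters [7]. Kuruzov, Dorofeev and Gasnikov [8] prove it for exact minimization of $f$ over restricted memories, including SESOP. Here the memory is complete, and the obstruction comes from the metric alone. Like [8], we use self-similar trajectories, in one case preceded by an initial segment. Functions of the type in Lemma 1.2 serve as hard instances in [7, 9]. The combination of consecutive smoothness inequalities in Section 3 is of the kind used in [10].

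## 2 Main theorem

**Theorem 2.1 (Main).** *There is an absolute constant $C$ such that, for all $0<\mu<L$ and all nonzero $Q=a+bX+cX^2$ with $a,b,c\ge0$,*

$$\frac{N_Q}{C}\le\frac1{1-\rho_Q}\le51\,N_Q .$$

*More precisely, every run satisfies $\|x_t-x_\star\|\le\kappa\, e^{-t/(50N_Q)}\|x_0-x_\star\|$.*

In particular, as $\kappa\to\infty$, the procedure (1) needs $O(\sqrt\kappa)$ iterations per digit if and only if

$$a=O(b\mu)\qquad\text{and}\qquad cL=O(b\,\kappa^{-1/4}).$$

*Proof.* We first prove the upper bound, and then give one construction for each term of (4).

### From approximate orthogonality to the upper bound

By (6), $N_Q\ge1$. The bound on runs therefore implies $1/(1-\rho_Q)\le50N_Q+1\le51N_Q$.

If $\sqrt r+\alpha^2\ge1/25$, then $\kappa\le25N_Q$. In this case (5)–(7) give $\|x_t\|\le\kappa e^{-t/(2\kappa)}\|x_0\|$, which suffices.

Otherwise $\alpha<1/5$ and $b\ge(1-r-\alpha)Q(1)\ge\frac34Q(1)$. Normalize $b=1$. Using $q\|x\|^2\le2f(x)$ and $\|\nabla f(x)\|^2\le2f(x)$ for the last inequality, we have

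$$c\le\tfrac43\alpha\le\tfrac13,\qquad a+q\le\tfrac43r,\qquad M\le\frac{8(a+q)}{3q}\,f .\tag{8}$$

Fix $t$ with $x_t\ne0$. Let $\Pi$ be the orthogonal projection onto $V_t$, and put

$$y=\Pi x_t,\qquad \bar x_t=x_t-y,\qquad w=g_t-\Pi g_t,\qquad \varepsilon=\Pi(g_t+ax_t).$$

Thus $\bar x_t$ is the point of $x_0+V_t$ closest to $0$. Both $\bar x_t$ and $w$ are nonzero.

For a unit vector $v\in V_t$ and $s\downarrow0$, minimality of $x_t$ gives

$$0\le M(x_t+sv)-M(x_t)\le2s\langle g_t+ax_t,v\rangle+2sc\|g_t\|+O(s^2).$$

Hence $\|\varepsilon\|\le c\|g_t\|$. Since $g_t=w+\varepsilon-ay$, we obtain

$$\|\varepsilon\|\le\tfrac{c}{1-c}(\|w\|+a\|y\|)\le2\alpha(\|w\|+a\|y\|).$$

Strong convexity gives $\langle g_t,x_t\rangle\ge f_t+\frac q2\|x_t\|^2$. Therefore

$$\begin{aligned}
\langle w,\bar x_t\rangle&=\langle g_t,x_t\rangle-\langle\varepsilon,y\rangle+a\|y\|^2\\
&\ge f_t+\tfrac q2\|\bar x_t\|^2+\tfrac{a+q}2\|y\|^2-2\alpha\|w\|\|y\|\\
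&\ge f_t+\tfrac q2\|\bar x_t\|^2-\frac{2\alpha^2\|w\|^2}{a+q}.
\end{aligned}\tag{9}$$

Define

$$\xi_1=\frac{\|w\|^2}{M(x_t)},\qquad \xi_2=\frac{\langle w,\bar x_t\rangle^2}{\|w\|^2\|\bar x_t\|^2}.$$

By (7), $M(x_{t+1})\le(1-\xi_1)M(x_t)$. Since $V_{t+1}=V_t\oplus\mathbb Rw$, we also have $\|\bar x_{t+1}\|^2=(1-\xi_2)\|\bar x_t\|^2$. There are two cases.

- If $4\alpha^2\|w\|^2>(a+q)f_t$, then (8) gives $\xi_1\ge3q/(32\alpha^2)$.
- Otherwise (9) gives $\langle w,\bar x_t\rangle\ge\sqrt{qf_t}\,\|\bar x_t\|$. Then $\xi_1\xi_2\ge qf_t/M(x_t)\ge9q^2/(32r)$, so $\xi_1+\xi_2\ge q/\sqrt r$.

In both cases $\xi_1+\xi_2\ge1/(11N_Q)$. It follows that

$$M(x_t)\|\bar x_t\|^2\le e^{-t/(11N_Q)}M(x_0)\|x_0\|^2 .$$

Finally, $M(x_t)\le M(\bar x_t)\le Q(1)\|\bar x_t\|^2$. With (5), this yields $r^2\|x_t\|^4\le e^{-t/(11N_Q)}\|x_0\|^4$. Since $r\ge q^2$, the upper bound follows.

### From a cone to the first term

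**Proposition 2.2.** *If $r\ge256q^2$, then $1/(1-\rho_Q)\ge\kappa\sqrt r/10$.*

*Proof.* Set $\nu=\sqrt r/4$ and $\eta=1-q-\nu$, and define $\theta$ by $qA=\nu(\eta-\nu)$. Since $q\le\nu/4$ and $\nu\le1/4$,

$$\eta\ge\tfrac{11}{16},\qquad qA\ge\tfrac7{16}\nu,\qquad A\ge\tfrac74,\qquad\theta\ge\tfrac34 .$$

For $t\ge1$, define

$$p_t=z_{t+1}+\theta^t\big(\eta u_t+\tfrac14u_{t-1}\big),\qquad n_t=-qz_{t+1}+\theta^t\big(\nu u_t-\tfrac r4u_{t-1}\big).$$

Put $p_0=z_1+\eta u_0$ and $n_0=-qz_1+(qA/\eta)u_0$, and note that $0<qA/\eta\le\nu$.

The choice of $A$ gives $\langle n_t,p_t\rangle=0$ for all $t$. The other inner products are nonpositive:

- For $s<t$, we have $\theta^{-2t}\langle n_t,p_s\rangle\le\nu-qA-r\eta/4=\nu(q+2\nu)-4\nu^2\eta<0$.
- For $s=t+1$, we have $\langle n_t,p_s\rangle\le\theta^{2t+1}(\nu/4-qA\theta)<0$.
- For $s>t+1$, we have $\langle n_t,p_s\rangle=-q\langle z_{t+1},p_s\rangle<0$.

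Let $D$ be the closed convex cone generated by the $n_t$. Take $f=f_D$ and $x_t=p_t+n_t$. Then $n_t$ is the projection of $x_t$ onto $D$.

For $t\ge1$, both $x_t$ and $x_0$ lie in $(1-q)z_t+W_t$. Moreover,

$$n_t+rp_t\perp W_t,\qquad n_t+qp_t\in W_{t+1}\setminus W_t .$$

By Lemma 1.2, $(x_t)$ is a chain. As $\|x_t\|=\theta^{t-1}\|x_1\|$ for $t\geq1$, we get $1/(1-\rho_Q)\ge A\ge\frac7{64}\kappa\sqrt r$. ∎

### From an initial subspace to an ordinary run

The second construction produces a chain with $W_0\ne\{0\}$. The next lemma turns such a chain into a run.

**Lemma 2.3.** *Let $\mu<\mu'<L'<L$, and let $(x_t)$ be a chain for $f\in\mathcal F_{\mu',L'}$ with $\dim W_0=k$. There are $\tilde f\in\mathcal F_{\mu,L}$, with the same minimizer, and a starting point whose unique run satisfies $\tilde x_{k+t}=x_t$ for all $t\ge0$.*

*Proof.* Choose a self-adjoint operator $H$ with spectrum in $[\mu',L']$ that preserves $W_0$, and whose restriction to $W_0$ has a cyclic vector $w$. Let $\bar x$ be the point of $x_0+W_0$ closest to $0$, and put $\hat f(x)=\frac12\langle x-\bar x,H(x-\bar x)\rangle$. Choose $R$ with $Q(\mu)R^2>M(x_0)$. Then $R>\|\bar x\|$.

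Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\delta<1$, set

$$\chi(x)=\psi\big(\delta\log(\|x\|/R)\big),\qquad\tilde f=(1-\chi)f+\chi\hat f,$$

with $\chi(0)=0$. For $\|x\|\ge R$,

$$|\hat f-f|\le2L\|x\|^2,\qquad\|\nabla\hat f-\nabla f\|\le3L\|x\|,\qquad\|D^i\chi\|=O(\delta)\|x\|^{-i}\quad(i=1,2).$$

Along any unit-speed line, the derivative of $\tilde f$ is thus locally Lipschitz, and its second derivative lies almost everywhere in $[\mu'-O(\delta L),\,L'+O(\delta L)]$. Fix $\delta$ small enough that $\tilde f\in\mathcal F_{\mu,L}$.

The metric $\tilde M$ of $\tilde f$ equals $M$ for $\|x\|<R$, and it exceeds $M(x_0)$ elsewhere by (5). So $(x_t)$ is also a chain for $\tilde f$.

Let $U_j=\operatorname{span}\{Hw,\dots,H^jw\}$ and $\tilde x_0=\bar x+\Lambda w$. For $j<k$, we have $0\notin w+U_j$. For large $\Lambda$, the spaces $\tilde x_0+U_j$ with $j<k$ therefore lie in the region $\|x\|>Re^{1/\delta}$, where $\tilde f=\hat f$. On them, $\tilde M$ is a strictly convex quadratic.

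Suppose that $V_j=U_j$ for some $j<k$. Then $\tilde x_j$ is unique and nonzero. Its gradient $H(\tilde x_j-\bar x)$ lies in $U_{j+1}$, and it is not in $V_j$ by the observation after (7). Hence $V_{j+1}=U_{j+1}$.

By induction, $V_k=U_k=W_0$. Since $\tilde x_0+W_0=x_0+W_0$, the run follows the chain from then on. ∎

### From a perturbed Hessian to the second term

The gradient of $f$ decides which direction is revealed, whereas the gradient of $M$ decides where the search stops. When $c>0$, the latter involves the Hessian of $f$. This allows us to prescribe the two gradients separately, within a tolerance proportional to $c$.

**Proposition 2.4.** *There is an absolute constant $C_0$ such that $\alpha^2\ge C_0\sqrt{q+r}$ implies $1/(1-\rho_Q)\ge\kappa\alpha^2/C_0$.*

*Proof.* Let $\epsilon_0\le1/16$ be a small absolute constant, to be fixed in Step 3, and take $C_0=48/\epsilon_0$. The hypothesis implies $q,r<1/8$ and $c>0$.

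**Step 1: parameters.** In this proof we scale so that $L=2$, and put $\bar q=2\mu=4q$. Normalize $Q$ by

$$b+c(1+2\bar q)=1,$$

and set $\bar r=Q(\bar q)$ and $\sigma=\bar q+\bar r$.

We have $2\le2b+4c\le4$ and $a\le rQ(2)$, so $2\le Q(2)\le8$. Hence $\alpha/2\le c\le1$ and $\bar r\le4Q(\mu)\le32r$. The hypothesis now gives

$$\sqrt\sigma\le6\sqrt{q+r}\le\epsilon_0c^2/2 .$$

Thus the integer $m=\lfloor\epsilon_0c^2/\sigma\rfloor$ satisfies

$$\sqrt\sigma\le\tfrac12\epsilon_0c^2\le\sigma m\le\epsilon_0c^2 .\tag{10}$$

Put $\nu=\sqrt\sigma/4$, so that $4\sigma\le\nu\le1/4$. Define $\theta$, $\xi>0$ and $\lambda$ by

$$\bar qA=\nu(1-\nu)+2\sigma m,\qquad \bar r\xi^2=\bar qA,\qquad\lambda=2\sigma+\frac{\bar r}{4m}\sum_{j=1}^m\theta^{-2j}.$$

Since $A\ge2m$ and $\theta^{-2}=1+1/A$, we have

$$\theta^{-2m}\le2,\qquad A(\theta^{-1}-1)\ge\tfrac13,\qquad2\sigma\le\lambda\le\tfrac52\sigma .$$

Also, (10) gives $\bar qA\le3\sigma m$. We will use $A(1-\theta^k)\le A(1-\theta^{2k})\le k$ for $k\ge1$.

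**Step 2: a cone with two families of normal vectors.** Take an orthonormal basis $e,\ (u_k)_{k\ge-2m}$, and let $W_0=\operatorname{span}\{e,u_{-2m},\dots,u_{-1}\}$. Define three sequences, all equal to zero for $j>2m$:

| | $j<-m$ | $-m\le j<0$ | $j=0$ | $1\le j\le m$ | $m<j\le2m$ |
|---|---|---|---|---|---|
| $P_j$ | $1$ | $1$ | $1-\nu$ | $1/2$ | $0$ |
| $Y_j$ | $-\bar q\theta^{-2j}$ | $-\bar q\theta^{-2j}$ | $\nu$ | $4\sigma$ | $-8\sigma$ |
| $\Omega_j$ | $0$ | $\lambda$ | $\nu$ | $-\frac{\bar r}2\theta^{-2j}$ | $0$ |

For $t\ge0$, put

$$\begin{aligned}
p_t&=\sum_jP_j\theta^{t-j}u_{t-j}+\xi\theta^te,& v_t&=\nu\theta^tu_t,\\
\omega_t&=\sum_j\Omega_j\theta^{t+j}u_{t-j}-\bar r\xi\theta^te,\qquad& n_t&=\sum_jY_j\theta^{t+j}u_{t-j},
\end{aligned}$$

and let $x_t=p_t+v_t$. Reading off the coordinates gives $\|x_t\|=\theta^t\|x_0\|$ and

$$x_t\in x_0+W_t,\qquad\bar qx_t+n_t\in W_{t+1}\setminus W_t,\qquad\bar rx_t+\omega_t\perp W_t .\tag{11}$$

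Let $\mathcal C$ be the closed convex cone generated by the $p_t$. We claim that

$$\langle n_t,p_t\rangle=\langle\omega_t,p_t\rangle=0,\qquad\langle n_t,p\rangle\le0,\quad\langle\omega_t,p\rangle\le0\quad(p\in\mathcal C).\tag{12}$$

After division by $\theta^{2t}$, the products $\langle n_t,p_{t+k}\rangle$ and $\langle\omega_t,p_{t+k}\rangle$ are, respectively,

$$F(k)=\sum_jY_jP_{j+k},\qquad G(k)=\sum_j\Omega_jP_{j+k}-\bar qA\theta^k .$$

The definitions of $A$ and $\lambda$ give $F(0)=G(0)=0$. We bound the other values by subtracting these.

- Let $k<0$ and $l=\min\{-k,m\}$. Passing from $P_j$ to $P_{j+k}$ raises $l$ entries with $1\le j\le m$, each by at most $1/2$. It raises at least $l$ entries with $m<j\le2m$, each by at least $1/2$. It raises $P_0$ by $\nu$ and $P_1$ by at least $1/4$. Hence
$$F(k)\le\nu^2+2\sigma l-4\sigma l<0,\qquad G(k)\le\nu^2-\frac{\bar r}8-\frac{\bar q}3<0 .$$
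- For $1\le k\le m$, we have $F(k)\le\bar qA(1-\theta^{2k})-2\sigma k<0$. For $k>m$, every term of $F(k)$ is nonpositive.
- For $1\le k\le2m$, we have $\sum_{j=-m}^{-1}P_{j+k}\le m-\frac{k-1}2$. Therefore
$$G(k)\le-\lambda\frac{k-1}2-\frac\nu4+\frac{\bar rk}2+\bar qk\le-\sigma(k-1)-\sigma+\sigma k=0 .$$
For $k>2m$, we have $G(k)=-\bar qA\theta^k<0$.

This proves (12).

Both normal vectors are close to $v_t$. Indeed,

$$\theta^{-2t}\|n_t-v_t\|^2\le\bar q^2A+80\sigma^2m,\qquad\theta^{-2t}\|\omega_t-v_t\|^2\le\bar r\bar qA+13\sigma^2m .$$

Each right-hand side is at most $83\sigma^2m=1328\,\sigma m\,\nu^2$. With $\epsilon=37\sqrt{\epsilon_0}$, (10) gives

$$\|n_t-v_t\|\le\epsilon c\|v_t\|,\qquad\|\omega_t-v_t\|\le\epsilon c\|v_t\| .\tag{13}$$

**Step 3: perturbing the squared norm.** Choose a self-adjoint operator $E_t$ such that

$$cE_t(n_t+\bar qv_t)=\omega_t-v_t-(1-c\bar q)(n_t-v_t).$$

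A multiple of a reflection achieves this. By (13), it satisfies $\|E_t\|\le4\epsilon$ when $\epsilon\le1/2$.

Fix a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ on $[1/9,\infty)$. Define

$$\phi(v)=\sum_{t\ge0}\zeta\Big(\frac{\|v-v_t\|^2}{\|v_t\|^2}\Big)\Big(\langle n_t-v_t,v-v_t\rangle+\tfrac12\langle v-v_t,E_t(v-v_t)\rangle\Big).$$

The $t$-th term is supported in the ball of radius $\|v_t\|/3$ about $v_t$. These balls are disjoint, because the $v_t$ are orthogonal, and they accumulate only at $0$. Therefore

$$\|D^i\phi(v)\|\le O(\epsilon)\|v\|^{2-i}\qquad(0\le i\le3,\ v\ne0),$$

with an absolute implied constant. In particular, $\phi$ is $C^1$, and $\phi(0)=0$, $\nabla\phi(0)=0$.

Put $\Phi(v)=\frac12\|v\|^2+\phi(v)$ and

$$\begin{aligned}
M_\Phi(v)&=2b\Phi(v)+2c\bar q\langle v,\nabla\Phi(v)\rangle+c\|\nabla\Phi(v)\|^2\\
&=\|v\|^2+2b\phi(v)+2c(1+\bar q)\langle v,\nabla\phi(v)\rangle+c\|\nabla\phi(v)\|^2 .
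\end{aligned}$$

Away from $0$, their Hessians are $I+O(\epsilon)$ and $2I+O(\epsilon)$. Convexity along segments avoiding $0$ extends to all segments by continuity. We can thus fix $\epsilon_0$ so small that $\Phi\in\mathcal F_{1/2,3/2}$ and $M_\Phi$ is convex.

Since $\nabla\phi(v_t)=n_t-v_t$ and $\nabla^2\phi(v_t)=E_t$, the choice of $E_t$ gives

$$\nabla\Phi(v_t)=n_t,\qquad\nabla M_\Phi(v_t)=2\omega_t .\tag{14}$$

**Step 4: the objective.** Define

$$f(x)=\frac{\bar q}2\|x\|^2+\min_{p\in\mathcal C}\Phi(x-p),$$

and let $p(x)$ attain the minimum. The second term is an infimal convolution. It is convex and $\frac32$-smooth, with gradient $\nabla\Phi(x-p(x))$. Hence $f\in\mathcal F_{\bar q,\bar q+3/2}$, and its minimum is $f(0)=0$.

Since $\mathcal C$ is a cone, $\nabla\Phi(x-p(x))\perp p(x)$. Expanding the metric gives

$$M(x)=\bar r\|x\|^2+M_\Phi(x-p(x)).$$

By (12) and (14), $p(x_t)=p_t$ and $\nabla f(x_t)=\bar qx_t+n_t$. For every $x$, convexity of $M_\Phi$ and (12) yield

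$$\begin{aligned}
M(x)&\ge\bar r\|x\|^2+M_\Phi(v_t)+2\langle\omega_t,x-p(x)-v_t\rangle\\
&\ge\bar r\|x\|^2+M_\Phi(v_t)+2\langle\omega_t,x-x_t\rangle\\
&=M(x_t)+\bar r\|x-x_t\|^2+2\langle\bar rx_t+\omega_t,x-x_t\rangle .
\end{aligned}$$

Together with (11), this shows that $(x_t)$ is a chain. Lemma 2.3 applies, since $\mu<\bar q$ and $\bar q+3/2<2$. We conclude that

$$\frac1{1-\rho_Q}\ge A\ge\frac{2\sigma m}{\bar q}\ge\frac{\epsilon_0\alpha^2}{16q}\ge\frac{\kappa\alpha^2}{C_0}.\qquad∎$$

### From the two constructions to the lower bound

Since $1/(1-\rho_Q)\ge1$ and $N_Q\le2\kappa$, we may assume $\kappa\ge32C_0^2$.

We always have $1/(1-\rho_Q)\ge\kappa\sqrt r/16$. This is trivial if $r<256q^2$, and follows from Proposition 2.2 otherwise. If $\alpha^2\ge C_0\sqrt{q+r}$, Proposition 2.4 supplies the other term of $N_Q$.

Suppose instead that $\alpha^2<C_0\sqrt{q+r}$. We claim that $r\ge q/2$. For $\alpha\le1/2$, this follows from (6). For $\alpha>1/2$, it follows from $q+r>1/(16C_0^2)\ge2q$. Thus $\alpha^2\le C_0\sqrt{3r}$, and the first term controls $N_Q$. This completes the proof of Theorem 2.1. ∎

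**Remark 2.5 (Finite dimension).** Our examples live in $\ell^2$. Restrict one of them to the first $d$ coordinates, and start from the projection of $x_0$. For each fixed $t$, the resulting iterate tends to $x_t$ as $d\to\infty$. Indeed, by induction the previous gradients converge to linearly independent vectors. By (5), the coefficients of the next iterate stay bounded. Every cluster point then solves the limiting subproblem, whose solution is unique. The worst-case lower bounds therefore remain valid when the supremum is taken only over the spaces $\mathbb R^d$.

## 3 The exact rate for the distance

We now prove Theorem 1.1, so $Q=1$ throughout.

The first condition in (3) says that $0\le\beta\le\bar\beta(\theta)$, where $\bar\beta(\theta)=\theta/(1+\sqrt{1-\theta^2})\le\theta$. The set defined by (3) is compact. It contains $(\theta,\beta)=(\frac{1-q}{1+q},0)$, and it contains no point with $\theta=0$. Hence $0<\theta_\star<1$ and, by continuity,

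$$\min_{0\le\beta\le\bar\beta(\theta_\star)}\Delta(\theta_\star,\beta)=0 .\tag{15}$$

For the proof of part 1, let $\theta=\theta_\star$ and let $\beta$ attain this minimum.

### From smoothness to a Lyapunov function

Put $p_t=x_t-g_t$, $n_t=g_t-qx_t$ and

$$\delta_t=(1-q)\big(f_t-\tfrac q2\|x_t\|^2\big)-\tfrac12\|n_t\|^2 .$$

A convex $\ell$-smooth function $\varphi$ satisfies [11, Theorem 2.1.5]

$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\tfrac1{2\ell}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2 .$$

For $\varphi=f-\frac q2\|\cdot\|^2$ and $\ell=1-q$, this reads $\delta_s\ge\delta_t+\langle n_t,p_s-p_t\rangle$. Taking either point to be $x_\star$ gives $0\le\delta_t\le\langle n_t,p_t\rangle$. For $t\ge1$, the first condition in (3) then implies

$$\begin{aligned}
J_t&:=B\langle n_t,p_t\rangle+2\beta\theta\langle n_t,p_t-p_{t-1}\rangle\\
&\ge(1+\beta^2)\delta_t-2\beta\theta\,\delta_{t-1}\ge(1+\beta^2)(\delta_t-\theta^2\delta_{t-1}).
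\end{aligned}\tag{16}$$

Let $d_t=x_t-x_{t+1}$ and $v_t=p_{t-1}-x_t\in V_t$. Since $x_t\perp V_t$ for every $t$,

$$d_t\perp v_t,\quad\|d_t\|^2=\|x_t\|^2-\|x_{t+1}\|^2,\quad\langle g_t,x_t\rangle=\langle g_t,d_t\rangle,\quad v_{t+1}=d_t-g_t .$$

Expanding $J_t$ and completing the square gives

$$\begin{aligned}
J_t&=2(1+\beta^2-\eta)\langle g_t,d_t\rangle-(1+\beta^2)\|g_t\|^2-2\beta\theta\langle g_t,v_t\rangle-qB\|x_t\|^2\\
&=K\|d_t\|^2-qB\|x_t\|^2+\beta^2\big(\theta^2\|v_t\|^2-\|v_{t+1}\|^2\big)-\|g_t+\beta\theta v_t-(1-\eta)d_t\|^2 .
\end{aligned}$$

Combine this with (16) and $qB=(1-\theta^2)K$. We find that

$$\Psi_t=K\|x_t\|^2+\beta^2\|v_t\|^2+(1+\beta^2)\delta_{t-1}$$

satisfies $\Psi_{t+1}\le\theta^2\Psi_t$.

We have $\|x_1\|^2+\|v_1\|^2=\|p_0\|^2\le\|x_0\|^2$ and $\delta_0\le\frac14\|n_0+p_0\|^2\le\frac14\|x_0\|^2$. Hence $\Psi_1\le(K+\frac12)\|x_0\|^2$. Also $K\ge1/21$, because either $\beta\ge1/4$ or $\eta\le25/32$. Therefore $\|x_t\|\le4\theta^{t-1}\|x_0\|$.

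### From the optimal parameter to a matching function

Set

$$S=\frac{\eta^2}{1-\beta^2},\qquad\nu=1-q-\eta,$$

$$\Gamma_0=\nu\eta-\beta^2S-qA=(1-q)\eta-S-qA,\qquad\Gamma_1=\theta(\nu-qA)-\beta S .$$

As a function of $\beta$, we have $\Delta/(1-\theta^2)=\eta^2-2(1-q)\beta\theta-qAB$. It follows that

$$\frac{\Delta}{1-\theta^2}=(1+\beta^2)\Gamma_0-2\beta\Gamma_1,\qquad\frac{\partial_\beta\Delta}{1-\theta^2}=2(\beta\Gamma_0-\Gamma_1).$$

The minimizer in (15) cannot be $\beta=0$. In that case we would have $\Gamma_0=0$ and $\Gamma_1=\theta\nu(1-\eta)>0$, so $\partial_\beta\Delta<0$.

Thus $\beta>0$, $\Delta=0$ and $\partial_\beta\Delta\le0$. These imply $(1-\beta^2)\Gamma_0\ge0$. If $\beta<\bar\beta(\theta)$, the derivative vanishes, and $\Gamma_0=\Gamma_1=0$. If $\beta=\bar\beta(\theta)$, the equation $\Delta=0$ reads $\Gamma_0=\theta\Gamma_1$. In both cases,

$$\theta\Gamma_1=\Gamma_0\ge0 .$$

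The two expressions for $\Gamma_0$ now give $\nu>0$ and $S<\eta$.

Define $\tau_0=\sqrt S\,u_0$ and $y_0=(\Gamma_0+qA)S^{-1/2}u_0$. For $t\ge1$, let

$$\tau_t=\eta u_t+\beta\tau_{t-1},\qquad y_t=\nu u_t-\beta\tau_{t-1}.$$

Then $\|\tau_t\|^2=S$ and $\langle y_t,\tau_t\rangle=\Gamma_0+qA$ for all $t\ge0$. Now put

$$p_t=z_{t+1}+\theta^t\tau_t,\qquad n_t=-qz_{t+1}+\theta^ty_t,\qquad x_t=p_t+n_t .$$

For $s\ge t$, the projection of $p_s$ onto $W_{t+1}$ is $\theta^s\beta^{s-t}\tau_t$. Since $p_s$ has nonnegative coordinates and $\beta\le\theta$,

$$\langle n_t,p_s\rangle\le-qA\theta^{2s}+\theta^{s+t}\beta^{s-t}(\Gamma_0+qA)\le\theta^{2s}\Gamma_0,$$

with equality when $s=t$.

For $s<t$, we have $\langle\tau_{t-1},p_s\rangle\ge\theta^{t-1}S$. This is an equality when $s=t-1$. For smaller $s$, the coordinate $u_{t-1}$ alone contributes $\theta^{t-1}\eta$. Hence

$$\langle n_t,p_s\rangle\le\theta^{2t-1}\Gamma_1=\theta^{2t-2}\Gamma_0\le\theta^{2s}\Gamma_0 .$$

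We have shown that $\langle p_s,n_t-n_s\rangle\le0$ and $\langle p_s,n_s\rangle\ge0$ for all $s,t$. So $n_s$ is the projection of $x_s$ onto $D=\overline{\operatorname{conv}}\{0,n_0,n_1,\dots\}$.

For $f=f_D$, the gradient $n_t+qp_t$ lies in $W_{t+1}\setminus W_t$. Moreover,

$$x_0=(1-q)\big(\sqrt{1-\beta^2}\,u_0+z_1\big),\qquad x_t=(1-q)z_t\quad(t\ge1).$$

Thus $(x_t)$ is a chain, and $\|x_t\|\ge\theta^t\|x_0\|$. This proves part 1.

For part 2, rewrite (15) as

$$\kappa(1-\theta_\star^2)=\max_{0\le\beta\le\bar\beta(\theta_\star)}\frac BK .$$

The ratio $B/K$ is continuous in $(q,\theta,\beta)\in[0,1]^3$, since $K\geq 1/21$. Hence $\theta_\star\to1$ and $\bar\beta(\theta_\star)\to1$ as $\kappa\to\infty$. At $q=0$ and $\theta=1$, the ratio equals $4(1-\beta)^2/((1-\beta)^4+8\beta^3)$. Dividing by $1+\theta_\star$ proves the claim.

### From exact projections back to Polyak step-sizes

For part 3, take

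$$\theta^2=\frac{(1-q)^2}{1+6q+q^2},\qquad\gamma=\frac{1+q}{2(1+\theta^2)} .$$

Then $q\|z_0\|^2=\gamma(1+q)/2$. Let $\gamma_0\in(0,\frac{1+q}2]$ solve $\gamma_0(1+q-\gamma_0)=\gamma(1+q)/2$, and put $\gamma_t=\gamma$ for $t\ge1$. Prescribe

$$x_t=z_t,\qquad g_0=\gamma_0u_0,\qquad g_t=\gamma\theta^t(u_t-\theta u_{t-1})\quad(t\ge1),$$

and set $n_t=(g_t-qx_t)/(1-q)$ and $p_t=(x_t-g_t)/(1-q)$.

We have $\langle g_t,x_t\rangle=\gamma_t\theta^{2t}$, and the choices of $\gamma$ and $\gamma_0$ give $\langle n_t,p_t\rangle=0$. For $s\ne t$, we have $\langle g_t,x_s\rangle=0$, so

$$(1-q)^2\langle n_t,p_s\rangle=-\langle g_t,g_s\rangle-q\langle x_t,x_s\rangle .$$

This is negative when $|s-t|\ge2$. When $\{s,t\}=\{k,k+1\}$, it equals $\gamma\theta^{2k+2}(\gamma_k-\frac{1+q}2)\le0$.

Let $D$ be the closed convex cone generated by the $n_t$. By Lemma 1.2, $\nabla f_D(x_t)=g_t$, so $(x_t)$ is a chain. Since $f_D$ is positively homogeneous of degree two, $2f_t=\langle g_t,x_t\rangle=\gamma_t\theta^{2t}$. The parameters of (2) are therefore

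$$h_0=\frac1{\gamma_0},\qquad h_t=\frac1{\gamma(1+\theta^2)},\quad m_t=\theta^2\quad(t\ge1).$$

With these values, (2) gives $x_{t+1}=x_t-\theta^tu_t=z_{t+1}$. This completes the proof of Theorem 1.1. ∎

## 4 Concluding remarks and discussion

On quadratics, the metric in (1) changes the method but not its worst-case rate. On $\mathcal F_{\mu,L}$ it determines the rate, and only metrics close to the function value preserve acceleration. In particular, (2) cannot be made accelerated by computing the projection of $x_\star$ more accurately, or by storing more gradients. The projection is still useful if the next gradient is evaluated elsewhere, as in [5].

Some questions remain. The constants in Theorem 2.1 are not sharp. The bound of Proposition 2.4 is asymptotic, because we do not control the progress made during the initial segment of Lemma 2.3. Finally, part 3 of Theorem 1.1 rules out acceleration of (2), but it does not decide whether (2) converges on the whole class.
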